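\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\He}{\operatorname{He}}

\title{Necessary and sufficient conditions for Krasovskii passivation\\ by dynamic feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when dynamic feedback can make a smooth system $\dot x=f(x)+g(x)u$ on $\R^n$ passive with storage function $\frac12\dot x^\top M(x)\dot x$, assuming that $g$ has full column rank and that the forced equilibria are regular. Passivation that is strict near the equilibria is possible exactly when the linearization at every equilibrium is stabilizable. Global exponential passivation with a uniformly positive metric is possible exactly when the linearizations have a uniform stabilizability margin and a smooth static feedback makes the equilibria a globally attracting, normally hyperbolic set of rest points. If the controller may switch between two metrics, the last condition is replaced by an open-loop one: every state can be steered asymptotically to an equilibrium. In both exponential cases the supremum of the achievable rates is the stabilizability margin. A vehicle steering model shows that the second metric can be indispensable.
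\end{abstract}

\section{Introduction}
Krasovskii's method measures the distance from rest by a quadratic form in the velocity. As a storage function, such a form vanishes at every forced equilibrium, so one dissipation inequality serves all operating points. For a state dependent input matrix $g$, Kosaraju, Chinde, Pasumarthy, Kelkar and Singh \cite{source} obtained such an inequality by dynamic feedback. They assume that the drift is contracting \cite{LS} in a constant metric, and that the annihilator of $g$ also annihilates the Jacobian of $g$.

The property was later named Krasovskii passivity. In \cite{KKS19} it is derived from a contracting drift and input fields that preserve the metric. In \cite{KKS21} it is deduced from differential passivity \cite{vdS}, and a given storage function is shown to certify it, without feedback, exactly when a Hill--Moylan type condition holds. Sufficient matrix inequalities for velocity-based synthesis are given in \cite{KWT}. Control contraction metrics \cite{MS} provide a further sufficient condition, as we recall in Section~\ref{sec:rel}. All these results start from a certificate. To our knowledge, it has not been determined for which plants a certificate and a passivating feedback exist.

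For ordinary passivity with a given output, the corresponding question was answered by Byrnes, Isidori and Willems \cite{BIW}. For stabilization, open-loop controllability is known to suffice if discontinuous or hybrid feedback is allowed \cite{CLSS,AB,GPT}. The present problem differs from both. The output is tied to the unknown metric, and the storage function has to be quadratic in the velocity. It must also vanish on the whole equilibrium manifold, which is usually unbounded, and dissipate under arbitrary port signals.

\medskip
\noindent{\em Contribution:} We keep the integrators, the port variables and the form of the storage function of \cite{source}, and let the metric depend on the state. For systems with $g$ of full column rank and with regular equilibria, Theorem~\ref{thm:main} establishes the following.
\begin{itemize}
\item[(a)] The conclusion of \cite{source} holds for some metric and feedback, with strict dissipation near the equilibria, if and only if every linearization at an equilibrium is stabilizable.
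\item[(b)] It holds with a global exponential rate and a uniformly positive metric if and only if the stabilizability margin $\lambda^\ast$ of the linearizations is positive and a smooth static feedback makes the equilibria a globally attracting, normally hyperbolic set of rest points.
\item[(c)] With switching between two metrics, the same is true if and only if $\lambda^\ast>0$ and every state can be steered asymptotically to an equilibrium.
\item[(d)] When the conditions in (b) or (c) hold, every rate below $\lambda^\ast$ is achievable and no rate above it is.
\end{itemize}

Section~\ref{sec:form} develops the construction and proves the theorem. Section~\ref{sec:ex} works out an example, Section~\ref{sec:rel} compares the result with earlier conditions, and Section~\ref{sec:concl} concludes.

\medskip
\noindent{\em Notation:} Smooth means $C^\infty$. Subscripts $x,u$ denote Jacobians, and $L_X$ is the entrywise derivative along a vector field $X$. We write $|\cdot|$ for the Euclidean and spectral norms and $\He(A)=A+A^\top$. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. We also fix a locally finite smooth partition of unity $(\psi_j)_{j\ge1}$ on $\R^n$ with compact supports.

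\section{Krasovskii formulation}\label{sec:form}
\subsection{Motivation}
Throughout, the plant is
\begin{equation}\label{sys}
\dot x=F(x,u)=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad 1\le m<n,
\end{equation}
where $f,g$ are smooth and $g(x)$ has rank $m$ for all $x$. Put $g^+=(g^\top g)^{-1}g^\top$. A {\em metric} is a smooth symmetric matrix function $M(x)\succ0$. Given a metric and a smooth map $k$, the feedback, storage function and output are
\begin{equation}\label{fb}
\dot u=k(x,u)+\dot v,\qquad V=\tfrac12F^\top MF,\qquad y=g^\top MF.
\end{equation}
We are interested in the dissipation inequality
\begin{equation}\label{diss}
\dot V\le-2\lambda V+\dot v^\top y,\qquad \lambda\ge0.
\end{equation}
Since $V_u=y^\top$, this is the pointwise condition $V_xF+y^\top k\le-2\lambda V$.

The main theorem of \cite{source} gives \eqref{diss} with $\lambda=0$ and $k=-g^+\dot gu-y$ under two hypotheses.
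\begin{itemize}
\item[A1)] $M$ is constant and $\He(Mf_x)\prec0$.
\item[A2)] Every row vector that annihilates $g(x)$ annihilates the Jacobians of the columns of $g$ at $x$.
\end{itemize}
These exclude even the double integrator. Yet the feedback can compensate for anything that happens where $y\neq0$, so only the set $y=0$ should matter. The next proposition confirms this by the zero dynamics and backstepping argument of \cite{BIW}. Associate with $M$ the objects
\begin{equation}\label{assoc}
R=g^\top Mg,\qquad \kappa=-R^{-1}g^\top Mf,\qquad X=f+g\kappa,\qquad W=\tfrac12X^\top MX,\qquad d=u-\kappa.
\end{equation}

\begin{proposition}\label{prop:fixed}
Let a metric $M$ and $\lambda\ge0$ be given. A smooth $k$ for which \eqref{diss} holds everywhere exists if and only if
\begin{equation}\label{crit}
L_XW\le-2\lambda W\quad\text{on }\R^n.
\end{equation}
More precisely, \eqref{diss} at $(x,\kappa(x))$ is \eqref{crit} at $x$. For any smooth $\alpha(x)\ge0$, the feedback
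\begin{equation}\label{k}
k=\kappa_xF-R^{-1}\big(g^\top W_x^\top+\tfrac12(L_FR)d\big)-(\lambda+\alpha)d-y
\end{equation}
yields
\begin{equation}\label{ident}
\dot V=-2\lambda V+\dot v^\top y-|y|^2+(L_XW+2\lambda W)-\alpha\,d^\top Rd.
\end{equation}
\end{proposition}
\begin{proof}
We have $F=X+gd$ and $g^\top MX=0$. Hence $y=Rd$ and $V=W+\frac12d^\top Rd$, so that
\[
\dot V=L_XW+W_xgd+\tfrac12d^\top(L_FR)d+d^\top R(\dot u-\kappa_xF).
\]
Setting $d=0$ gives necessity. Substituting \eqref{k} gives \eqref{ident}, and with it sufficiency.
\end{proof}

The remaining question is for which plants a suitable metric exists.

\subsection{A general nonlinear system}
Vector bundles over $\R^n$ are trivial, so there is a smooth $(n-m)\times n$ matrix $g^\perp(x)$ with orthonormal rows and $g^\perp g=0$. Then $I=g^{\perp\top}g^\perp+gg^+$. Define
\[
\zeta=g^\perp f=g^\perp F,\qquad \E=\{x:\zeta(x)=0\},\qquad A=\zeta_xg^{\perp\top},\qquad B=\zeta_xg.
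\]
The equilibria of \eqref{sys} are the pairs $(x^\ast,u^\ast)$ with $x^\ast\in\E$ and $u^\ast=-g^+f(x^\ast)$. Along every trajectory,
\begin{equation}\label{zdot}
\dot\zeta=A(x)\zeta+B(x)g^+\dot x.
\end{equation}

A number $s\in\mathbb C$ is an {\em uncontrollable mode} at an equilibrium if $pF_x=sp$ and $pg=0$ there for some complex row vector $p\ne0$. At an equilibrium $\zeta_x=g^\perp F_x$. Writing $p=\pi g^\perp$, the two equations become $\pi A=s\pi$ and $\pi B=0$. Thus $(F_x,g)$ and $(A,B)$ have the same uncontrollable modes. The {\em stabilizability margin} is
\[
\lambda^\ast=\inf\{-\operatorname{Re}s:\ s\text{ is an uncontrollable mode at some equilibrium}\},\qquad\inf\emptyset=+\infty.
\]

\noindent{\em Assumptions:}
\begin{itemize}
\item[B1)] The equilibria are regular: $[F_x\ \ g]$ has rank $n$ at each of them. Equivalently, $\zeta_x$ is onto on $\E$.
\item[B2)] From every initial state, some locally bounded measurable input produces a trajectory that converges to a point of $\E$.
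\item[B3)] There is a smooth $\kappa_0(x)$ such that $f+g\kappa_0$ vanishes on $\E$, all its trajectories converge to points of $\E$, and its Jacobian has $n-m$ eigenvalues with negative real part at every point of $\E$.
\end{itemize}
Assumption B1 is in force from now on. It says that $0$ is never an uncontrollable mode, so it is automatic when the linearizations are stabilizable. Assumptions B2 and B3 are used only where stated.

\begin{definition}\label{def}
\begin{itemize}
\item[(i)] A pair $(M,k)$ is a {\em locally strict passivation} if \eqref{diss} holds everywhere with $\lambda=0$, and every equilibrium has a neighborhood on which it holds with some $\lambda>0$.
\item[(ii)] It is an {\em exponential passivation with rate $\lambda>0$} if $M\succeq I$ and \eqref{diss} holds everywhere.
\item[(iii)] A {\em two-metric exponential passivation with rate $\lambda>0$} consists of pairs $(M_q,k_q)$, $q\in\{+,-\}$, with $M_q\succeq I$, and of disjoint closed sets $D_\pm\subset\R^{n+m}$. We require that \eqref{diss} hold for $(M_q,k_q)$ outside $D_q$, and that $V_{-q}\le V_q$ on $D_q$. The controller applies $k_q$, and changes $q$ to $-q$ whenever $(x,u)\in D_q$.
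\end{itemize}
\end{definition}
The bound $M\succeq I$ is a normalization of uniform positivity, since \eqref{diss} is homogeneous in $M$. In (iii), $x$ and $u$ are continuous, and $V$ and $y$ refer to the active mode. Case (ii) is case (iii) with $D_\pm=\emptyset$. Replacing $k$ by $k-y$ adds $-|y|^2$ to the right side of \eqref{diss}, and we always assume that this term is present.

\begin{lemma}\label{lem:wp}
Under an exponential passivation with one or two metrics, every locally square integrable $\dot v$ produces a solution on $[0,\infty)$ with finitely many switches in bounded time intervals, and
\begin{equation}\label{iss}
|\dot x(t)|^2\le2e^{-2\lambda t}V(0)+\tfrac12\int_0^te^{-2\lambda(t-s)}|\dot v(s)|^2\,ds.
\end{equation}
For $\dot v=0$, the state converges to a point of $\E$.
\end{lemma}
\begin{proof}
Between switches $\dot V\le-2\lambda V+\frac14|\dot v|^2$, and switches do not increase $V$. Since $|\dot x|^2\le2V$, \eqref{iss} holds as long as the solution exists. On a bounded time interval $x$ and $u=g^+(\dot x-f)$ therefore stay in a compact set, and by \eqref{sys} and \eqref{fb} they are uniformly continuous. Within that compact set $D_+$ and $D_-$ are a positive distance apart. So switches cannot accumulate, and the solution continues. If $\dot v=0$, then $\dot x$ is integrable, and the limit of $x$ lies in $\E$ because $|\zeta|\le|\dot x|$.
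\end{proof}

The following obstruction applies to controllers of any kind.

\begin{lemma}\label{lem:obstr}
Let $x^\ast\in\E$ and $C,\lambda>0$. Suppose that from each $x_0$ near $x^\ast$ there is a trajectory of \eqref{sys} with $|\dot x(t)|\le Ce^{-\lambda t}|\zeta(x_0)|$ for almost all $t\ge0$. Then every uncontrollable mode at $x^\ast$ satisfies $\operatorname{Re}s\le-\lambda$.
\end{lemma}
\begin{proof}
Let $\pi A(x^\ast)=s\pi$ and $\pi B(x^\ast)=0$, and take a real unit vector $\xi$ with $\pi\xi\ne0$. By B1 there are initial states $x_j(0)\to x^\ast$ with $\zeta(x_j(0))=\xi/j$. Their trajectories satisfy $j|\zeta|\le j|\dot x_j|\le Ce^{-\lambda t}$, so they converge uniformly to $x^\ast$. By \eqref{zdot}, $z_j=j\pi\zeta(x_j)$ obeys $\dot z_j=sz_j+o(1)$, uniformly in $t$. Hence $z_j(t)\to e^{st}\pi\xi$, and $|e^{st}\pi\xi|\le C|\pi|e^{-\lambda t}$ for all $t\ge0$.
\end{proof}

We now parametrize metrics. For a smooth $m\times(n-m)$ matrix $K(x)$, put
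\[
T_K=g^{\perp\top}+gK,\qquad X_K=T_K\zeta=f+g(K\zeta-g^+f).
\]
Every smooth field $f+g\kappa$ that vanishes on $\E$ has this form. Indeed, $\kappa+g^+f$ vanishes on $\E$, so it equals $K\zeta$ by B1, Hadamard's lemma and a partition of unity. On $\E$ the Jacobian of $X_K$ is $T_K\zeta_x$, whose nonzero eigenvalues are those of $\zeta_xT_K=A+BK$. For smooth $S(x)\succ0$, \eqref{zdot} gives
\begin{equation}\label{quad}
L_{X_K}(\zeta^\top S\zeta)=\zeta^\top\big[\He(S(A+BK))+L_{X_K}S\big]\zeta,\qquad L_{X_K}S=0\text{ on }\E.
\end{equation}

\begin{lemma}\label{lem:metric}
Given smooth $K$ and $S\succ0$, define $M$ by
\[
\tfrac12z^\top Mz=(g^\perp z)^\top S(g^\perp z)+|z-T_Kg^\perp z|^2 .
\]
Then $M$ is a metric, and in \eqref{assoc} we have $X=X_K$, $W=\zeta^\top S\zeta$ and $R=2g^\top g$. If $S\succeq|T_K|^2I$, then $M\succeq I$.
\end{lemma}
\begin{proof}
The form vanishes only at $z=0$. Taking $z=F$ gives $V=\zeta^\top S\zeta+|g(u-K\zeta+g^+f)|^2$, which we compare with $V=W+\frac12d^\top Rd$. The last claim follows from $|z|^2\le2|T_Kg^\perp z|^2+2|z-T_Kg^\perp z|^2$.
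\end{proof}

\subsection{Construction near the equilibria}
For a constant $\mu\ge0$, consider the inequality
\begin{equation}\label{lmi}
\He\big(S(A+BK)\big)\prec-\mu S\quad\text{on }\E.
\end{equation}

\begin{lemma}\label{lem:gain}
\begin{itemize}
\item[(i)] If all uncontrollable modes satisfy $\operatorname{Re}s<-\mu/2$, then \eqref{lmi} has a smooth solution $K$, $S\succ0$ defined on $\R^n$.
\item[(ii)] If \eqref{lmi} holds, there are an open set $N\supset\E$ and a continuous $\omega>0$ on $\R^n$ such that
\[
L_{X_K}(\zeta^\top S\zeta)\le-(\mu+3\omega)\,\zeta^\top S\zeta\quad\text{on }N.
\]
The same $N$ and $\omega$ can be used for a smooth family of solutions indexed by $\theta\in[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) With $Y=S^{-1}$ and $Z=KY$, the inequality reads $\He(AY+BZ)+\mu Y\prec0$. It is solvable at each point of $\E$ by linear stabilizability. It is open in $x$ and convex in $(Y,Z)$, so a partition of unity joins the pointwise solutions. On $\R^n\setminus\E$ one may use $(Y,Z)=(I,0)$.

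(ii) Let $o(x)$ be the largest number such that the bracket in \eqref{quad} is $\preceq-(\mu+o)S$ for every member of the family. It is continuous, and positive on $\E$. Take $\omega=\frac14\max\{o,|\zeta|\}$ and $N=\{o>3\omega\}$.
\end{proof}

Since $\E$ need not be compact, $N$ need not contain a sublevel set of $\zeta^\top S\zeta$. A slowly varying rescaling repairs this.

\begin{lemma}\label{lem:tube}
Let $N\supset\E$ be open, and let $\mu,\omega,\delta,C$ be positive continuous functions on $\R^n$. There is a smooth $r$, $0<r\le\delta$, with the following property. Let smooth $K$ and $S\succ0$ satisfy $|T_K|,|S|,|S^{-1}|\le C$ on $\R^n$ and $L_{X_K}(\zeta^\top S\zeta)\le-(\mu+\omega)\zeta^\top S\zeta$ on $N$. Put $P=\zeta^\top S\zeta/r^2$. Then
\[
\{P\le1\}\subset N,\qquad L_{X_K}P\le-\mu P\ \text{ on }\{P\le1\},
\]
and every trajectory of $X_K$ starting in $\{P<1\}$ converges to a point of $\E$.
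\end{lemma}
\begin{proof}
Let $r=\sum t_j\psi_j$. By taking the $t_j>0$ small, we can place $r+|r_x|$ below any given positive continuous function. So we may require
\[
r\le\min\{\delta,\mu C^{-3/2}\},\qquad |r_x|\le\tfrac12\omega C^{-3/2},\qquad r^2<|\zeta|^2/C+\min\{1,\operatorname{dist}(x,\R^n\setminus N)\}.
\]
The third condition gives $P>1$ outside $N$. Also $|X_K|\le C|\zeta|\le C^{3/2}r\sqrt P$. Hence on $\{P\le1\}$,
\[
L_{X_K}P\le-(\mu+\omega)P+2P|r_x||X_K|/r\le-\mu P.
\]
Thus $\{P<1\}$ is forward invariant. Along its nonconstant trajectories, $\frac{d}{dt}\sqrt P\le-\frac\mu2\sqrt P\le-\frac12|X_K|$. These trajectories have finite length, so they converge to zeros of $X_K$, which are the points of $\E$.
\end{proof}

Next we show that the local rate can be raised without losing global convergence. The idea of moving slowly along a path of stabilizing gains comes from work on uniting controllers at a single equilibrium \cite{AP,BAPH}.

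\begin{lemma}\label{lem:upgrade}
Assume B3 and $0<\mu<2\lambda^\ast$. Then \eqref{lmi} has a smooth solution for which every trajectory of $X_K$ converges to a point of $\E$.
\end{lemma}
\begin{proof}
Write the field in B3 as $X_{K_0}$. Then $A+BK_0$ is Hurwitz on $\E$, and a partition of unity gives a smooth $Y_0\succ0$ with $\He((A+BK_0)Y_0)\prec0$ on $\E$. Let $K_1$ and $S_1=Y_1^{-1}$ solve \eqref{lmi}. For $\theta\in[0,1]$ put
\[
S_\theta=\big((1-\theta)Y_0+\theta Y_1\big)^{-1},\qquad K_\theta=\big((1-\theta)K_0Y_0+\theta K_1Y_1\big)S_\theta.
\]
By convexity this family solves \eqref{lmi} with $0$ in place of $\mu$. Lemma~\ref{lem:gain}(ii) gives $N$ and $\omega$ such that, for each constant $\theta$, $\zeta^\top S_\theta\zeta$ decays at rate $3\omega$ on $N$. Let the continuous function $C$ bound $|T_{K_\theta}|$, $|S_\theta|$, $|S_\theta^{-1}|$ and $|\partial S_\theta/\partial\theta|$ for all $\theta$. Take $r$ from Lemma~\ref{lem:tube} for the data $(N,\omega,\omega,1,C)$, and set $N'=\{C|\zeta|^2<r^2\}$.

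Now let $\theta$ depend on the state:
\[
\theta(x)=\sum_j\psi_j(x)\,\chi\big(2+t_j\log|\zeta(x)|\big),\qquad t_j>0,
\]
with value $1$ on $\E$. This function is smooth, takes values in $[0,1]$, and equals $1$ near $\E$. Its $j$th term vanishes unless $|\zeta|<e^{-1/t_j}$, and $|\zeta|$ times the norm of the gradient of that term is at most
\[
e^{-1/t_j}|(\psi_j)_x|+t_j\max|\chi'|\,|\zeta_x|\,\psi_j.
\]
For small $t_j$ we therefore have $\theta=0$ outside $N'$ and $|\zeta||\theta_x|\le\omega/C^3$.

Let $K=K_{\theta(x)}$ and $S=S_{\theta(x)}$. This pair equals $(K_1,S_1)$ on $\E$, so it solves \eqref{lmi}. The variation of $\theta$ adds at most $C^3|\zeta||\theta_x|\,\zeta^\top S\zeta\le\omega\,\zeta^\top S\zeta$ to $L_{X_K}(\zeta^\top S\zeta)$. So Lemma~\ref{lem:tube} applies, and trajectories that enter $N'\subset\{P<1\}$ converge to points of $\E$. Outside $N'$ we have $X_K=X_{K_0}$, so by B3 every trajectory enters $N'$.
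\end{proof}

\subsection{Construction away from the equilibria}
We use a standard continuity property of a smooth system $\dot x=X(x)+g(x)w$.
\begin{itemize}
\item[(F)] Let $w$ be bounded and measurable on $[0,\tau]$, and suppose its solutions from a compact set exist on $[0,\tau]$. Given $\bar w,\eta>0$, there is $\delta>0$ with the following property. If $|\tilde w|\le\bar w$ and $|\int_0^t(\tilde w-w)|\le\delta$ on $[0,\tau']\subset[0,\tau]$, then the solutions for $w$ and $\tilde w$ from the same point of that set stay within $\eta$ of each other on $[0,\tau']$.
\end{itemize}
To see this, integrate $\int g(\tilde x)(\tilde w-w)\,dt$ by parts and apply Gronwall's inequality.

The next lemma reduces the input to a single direction, in the spirit of Heymann's lemma for linear systems \cite{Hey}. Off $\E$ no input can stop the motion, so the state can serve as a clock that cycles through the input directions. The decomposition into local steering tasks is as in \cite{AB}, and the use of widely separated frequencies goes back to Nash \cite{Nash}.

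\begin{lemma}\label{lem:two}
Assume B2. Let $X=X_K$, and let $U\supset\E$ be an open set from which all trajectories of $X$ converge to points of $\E$. There is a smooth $c:\R^n\to\R^m$, vanishing near $\E$, such that every state can be brought into any open set $U'\supset\E$ by finitely many forward arcs of the fields $X_\pm=X\pm gc$.
\end{lemma}
\begin{proof}
Write the plant as $\dot x=X+gw$.

{\em Step 1: a locally finite family of tasks.} For integers $l\ge0$ let
\[
G_l=U\cup\{|x|<l\},\qquad \Omega_l=\{|x|>l-1\}\setminus\E .
\]
The open set $\Omega_l$ contains $\R^n\setminus G_l$. Take a point of the compact set $\{l\le|x|\le l+1\}\setminus U$. By B2 it can be steered into $G_l$. Stopping shortly after the first entrance, we keep the trajectory in $\Omega_l$. By (F) the input may be taken smooth, and the same input works for a compact neighborhood of the point. Finitely many such neighborhoods cover the compact set.

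Doing this for every $l$ gives countably many tasks $i$. Each has a level $l$, a compact set $Q_i$ of initial states, a smooth input $w_i$ on $[0,\tau_i]$, and a number $\eta_i>0$. We choose $\eta_i$ so that the closed $2\eta_i$-neighborhood $H_i$ of the trajectories lies in $\Omega_l$, and that of their end points lies in $G_l$. The compact sets $H_i$ form a locally finite family. Their union $H$ is therefore closed, and it is disjoint from $\E$.

Put $\Lambda=2m(n+1)$ and $\bar w_i=\Lambda(1+\max|w_i|)$, and let $\delta_i$ be given by (F) for $Q_i,w_i,\bar w_i,\eta_i$. Call a trajectory $x:[0,\tau]\to H_i$ {\em $i$-admissible} if $\tau\le\tau_i$ and its input is bounded by $\bar w_i$. We shall construct a smooth $\hat c$, vanishing near $\E$, with $|\hat c|^2\le\Lambda$ and
\begin{equation}\label{pe}
\Big|\int_0^\tau\big(\hat c(x(t))\hat c(x(t))^\top-I\big)w_i(t)\,dt\Big|\le\delta_i
\end{equation}
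for every $i$ and every $i$-admissible trajectory.

{\em Step 2: local clocks.} For $p\in H$, the row vector $\ell_p=\zeta(p)^\top g^\perp(p)/|\zeta(p)|^2$ satisfies $\ell_p(X(p)+g(p)w)=1$ for all $w$. Choose a bounded open neighborhood $O_p$ of $p$, disjoint from $\E$, that meets only the finitely many $H_i$ containing $p$. Shrink it so that, for these $i$,
\begin{equation}\label{clock}
|\ell_p(X+gw)-1|\le\frac{\delta_i}{6\tau_i\bar w_i}\quad\text{on }O_p,\text{ whenever }|w|\le\bar w_i.
\end{equation}
Every open cover of $\R^n$ has a locally finite open refinement in which each point lies in at most $n+1$ sets \cite{Eng}. Apply this to the sets $O_p$ together with $\R^n\setminus H$. Divide a subordinate partition of unity by the square root of its sum of squares, and discard the functions that vanish on $H$. We obtain smooth functions $\rho_j\ge0$, $j\ge1$, with locally finite compact supports, each contained in some $O_{p_j}$. They satisfy $\sum\rho_j^2\le1$, with equality on $H$, and $\sum\rho_j\le\sqrt{n+1}$. Write $\ell_j=\ell_{p_j}$.

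{\em Step 3: choice of frequencies.} Let $\gamma(\vartheta)=\sqrt2\,(\sin\vartheta,\dots,\sin m\vartheta)^\top$. Over a period, $\gamma$ has mean $0$ and $\gamma\gamma^\top$ has mean $I$. For frequencies $\nu_j>0$ to be chosen, set
\[
\hat c(x)=\sum_j\rho_j(x)\gamma(\nu_j\ell_jx),
\]
and let $\hat c_{<j}$ be the sum of the terms preceding the $j$th. Then $\hat c$ vanishes near $\E$, and $|\hat c|^2,|\hat c_{<j}|^2\le\Lambda$. On $H$ we have $\hat c\hat c^\top-I=\sum_j\Theta_j(x,\nu_j\ell_jx)$, where
\[
\Theta_j(x,\vartheta)=\rho_j^2\big(\gamma(\vartheta)\gamma(\vartheta)^\top-I\big)+\rho_j\He\big(\gamma(\vartheta)\hat c_{<j}^\top\big),\qquad \sum_j\max_\vartheta|\Theta_j|\le2m+2\Lambda\le3\Lambda.
\]
The function $\Theta_j$ involves only $\nu_1,\dots,\nu_{j-1}$ and has mean zero in $\vartheta$. Thus $J_j(x,\vartheta)=\int_0^\vartheta\Theta_j$ is smooth, periodic in $\vartheta$, and compactly supported in $x$. Along a trajectory, with $\vartheta=\nu_j\ell_jx(t)$,
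\[
\Theta_j=(1-\ell_j\dot x)\,\Theta_j+\frac1{\nu_j}\Big(\frac{d}{dt}J_j-\frac{\partial J_j}{\partial x}\dot x\Big).
\]
Multiply by $w_i$ and integrate along an $i$-admissible trajectory. By \eqref{clock}, the first terms contribute at most $\delta_i/2$ in total. After integration by parts, the $j$th second term contributes at most $C_{ij}/\nu_j$. Here $C_{ij}$ depends neither on the trajectory nor on $\nu_j,\nu_{j+1},\dots$, because $\dot x$, $w_i$ and $\dot w_i$ are bounded. Moreover $C_{ij}=0$ unless $H_i$ meets the support of $\rho_j$, which for fixed $j$ happens for finitely many $i$. Choosing successively $\nu_j>2^{j+1}\max_iC_{ij}/\delta_i$ proves \eqref{pe}.

{\em Step 4: steering.} Apply the input $w=\hat c(x)\hat c(x)^\top w_i(t)$ from a point of $Q_i$. As long as the solution lies in $H_i$, it is $i$-admissible, so by \eqref{pe} and (F) it is within $\eta_i$ of the nominal solution. It therefore never leaves $H_i$, and it ends in $G_l$.

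Let $c=\varsigma\hat c$, where $\varsigma>0$ is smooth and $\varsigma\ge\bar w_i$ on each $H_i$. The input just used has the form $\sigma(t)c(x)$ with $|\sigma|\le1$. Every point of $G_{l+1}\setminus G_l$ belongs to a task of level $l$, so finitely many tasks bring any state into $G_0=U$. From there $\sigma=0$ brings it into $U'$. Finally, approximate $\sigma$ by a piecewise constant function with values $\pm1$ whose primitive is uniformly close to that of $\sigma$. By (F), applied with $gc$ in place of $g$, the end point remains in $U'$.
\end{proof}

Reachability is converted into a pair of inequalities by the following lemma. The inequalities are linear, so local solutions can be added.

\begin{lemma}\label{lem:bump}
Let $X_\pm$ be smooth vector fields and let $\bar h\ge0$ be continuous. Suppose that every state can be brought into $U'=\{\bar h>0\}$ by finitely many forward arcs of $X_\pm$. For constants $\mu,\epsilon>0$ and any continuous $\delta>0$, there are smooth functions $0<b_\pm\le\delta$ with
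\begin{equation}\label{bineq}
L_{X_q}b_q\ge\mu b_q-\epsilon(b_{-q}+\bar h),\qquad q=\pm.
\end{equation}
If $X_+=X_-$, one can take $b_+=b_-$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of pairs of smooth, nonnegative, compactly supported functions such that
\[
L_{X_q}b_q\ge\mu b_q-\epsilon'b_{-q}-C\bar h,\qquad q=\pm,
\]
for some constants $\epsilon'\in[0,\epsilon)$ and $C\ge0$. Let $O_q$ be the union of the sets $\{b_q>0\}$ over $\mathcal C$, and let $\Phi$ be the flow of $X_q$. We claim that $x\in O_q$ whenever $\Phi_\tau(x)\in U'\cup O_{-q}$ for some $\tau\ge0$.

Choose $b\in\mathcal C$, possibly zero, with $b_{-q}+\bar h>0$ at $\Phi_\tau(x)$. Take a smooth $\psi\ge0$ that is positive at this point. Make its compact support so small that $b_{-q}+\bar h>0$ on it, and that the backward flow from it exists for some time $\tau'>\tau$. Define
\[
\beta=\int_0^{\tau'}(\tau'-t)e^{-\mu t}\,\psi\circ\Phi_t\,dt,
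\]
where the integrand is zero wherever the flow is undefined. Then $\beta$ is smooth and compactly supported, and $\beta(x)>0$. Integration by parts gives $L_{X_q}\beta\ge\mu\beta-\tau'\psi$. For small $s>0$ we have $s\tau'\psi\le\frac12(\epsilon-\epsilon')b_{-q}+\bar h$. Hence adding $s\beta$ to $b_q$ gives another element of $\mathcal C$, and the claim follows.

Taking $\tau=0$ shows that $O_+=O_-\supset U'$. The claim and the hypothesis then give $O_\pm=\R^n$. Select countably many pairs $b^{(j)}\in\mathcal C$, with constants $C_j$, whose positivity sets cover $\R^n$ for each $q$. Put $b=\sum_{j\ge1}s_jb^{(j)}$, where $s_j>0$ is so small that
\[
s_j\|b^{(j)}\|_{C^j}\le2^{-j},\qquad s_jb_\pm^{(j)}\le2^{-j}\delta,\qquad s_jC_j\le2^{-j}\epsilon.
\]
The sum is smooth, positive, bounded by $\delta$, and satisfies \eqref{bineq}. If $X_+=X_-$, replace both functions by their mean.
\end{proof}

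The switching rule below is of the kind used for backstepping synergistic Lyapunov functions \cite{MST}. We abbreviate $T_q=T_{K_q}$ and $X_q=X_{K_q}$.

\begin{lemma}\label{lem:switch}
Let $K_\pm$, $S\succ0$ and $a_\pm>0$ be smooth, let $\lambda>0$, and put $W_q=\zeta^\top S\zeta/a_q$. Suppose that for $q=\pm$,
\begin{itemize}
\item[(i)] $S\succeq a_q\big(|T_q|^2+8|T_+-T_-|^2\big)I$;
\item[(ii)] $L_{X_q}W_q\le-2\lambda W_q$ wherever $a_{-q}<3a_q$.
\end{itemize}
Then the metrics that Lemma~\ref{lem:metric} assigns to $(K_q,S/a_q)$ yield a two-metric exponential passivation with rate $\lambda$, with
\[
D_q=\{(x,u):\ a_{-q}\ge3a_q,\ \ V_q\ge2V_{-q}\}.
\]
\end{lemma}
\begin{proof}
By (i), $M_q\succeq I$ and $W_\pm\ge8|X_+-X_-|^2$. The sets $D_\pm$ are closed and disjoint, and $V_{-q}\le V_q$ on $D_q$. By \eqref{quad} there is a smooth $\alpha\ge0$ with $9(L_{X_q}W_q+2\lambda W_q)\le\alpha W_q$ for both $q$. Define $k_q$ by \eqref{k} with this $\alpha$.

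Let $(x,u)\notin D_q$. If $a_{-q}<3a_q$, then (ii) and \eqref{ident} give \eqref{diss}. Otherwise $W_{-q}\le W_q/3$ and $V_q<2V_{-q}$. With $d=u-\kappa_q$ we have $V_q=W_q+|gd|^2$ and
\[
V_{-q}\le W_{-q}+2|gd|^2+2|X_+-X_-|^2\le\tfrac54W_{-q}+2|gd|^2 .
\]
Hence $W_q+|gd|^2\le\frac56W_q+4|gd|^2$, that is, $W_q\le18|gd|^2=9\,d^\top Rd$. The last two terms of \eqref{ident} then have a nonpositive sum.
\end{proof}

\subsection{The passivation theorem}
\begin{theorem}\label{thm:main}
Consider \eqref{sys}, with $g$ of full column rank and with regular equilibria (B1).
\begin{itemize}
\item[(a)] A locally strict passivation exists if and only if the linearization at every equilibrium is stabilizable.
\item[(b)] An exponential passivation with one metric exists if and only if $\lambda^\ast>0$ and B3 holds.
\item[(c)] A two-metric exponential passivation exists if and only if $\lambda^\ast>0$ and B2 holds.
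\item[(d)] When the conditions of (b), respectively (c), hold, every rate in $(0,\lambda^\ast)$ is achieved with one, respectively two, metrics. No rate greater than $\lambda^\ast$ is achievable.
\end{itemize}
\end{theorem}
\begin{proof}
{\em Necessity.} Suppose an exponential passivation with rate $\lambda$ exists, with one or two metrics. Lemma~\ref{lem:wp} with $\dot v=0$ gives B2. Start the controller at $u(0)=-g^+f(x_0)$, so that $|\dot x(0)|=|\zeta(x_0)|$. Since the metrics are locally bounded, \eqref{iss} gives the hypothesis of Lemma~\ref{lem:obstr} at every point of $\E$. Hence $\lambda\le\lambda^\ast$. This proves necessity in (c) and the upper bound in (d).

Now let $M$ be any metric. Since $W=\min_uV$, the field $X$ in \eqref{assoc} vanishes on $\E$. So $X=X_K$ for some $K$, and $W=\zeta^\top S\zeta$ with $S=\frac12T_K^\top MT_K\succ0$. Suppose that \eqref{diss} holds near $(x^\ast,u^\ast)$ with $\lambda>0$. Then \eqref{crit} holds near $x^\ast$. By B1, $\zeta/|\zeta|$ takes every direction arbitrarily close to $x^\ast$, so \eqref{quad} gives
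\[
\He(S(A+BK))\preceq-2\lambda S\quad\text{at }x^\ast.
\]
Thus $A+BK$ is Hurwitz at $x^\ast$. This proves necessity in (a), and shows in (b) that $X$ satisfies the eigenvalue condition of B3. In (b) we also have $|X|^2\le2W$ and \eqref{crit} everywhere. Hence the trajectory of $X$ from $x_0$ satisfies
\begin{equation}\label{speed}
|\dot x(t)|\le\sqrt{2W(x_0)}\,e^{-\lambda t},
\end{equation}
and converges to a point of $\E$. So B3 holds.

{\em Sufficiency in (a).} Apply Lemma~\ref{lem:gain} with $\mu=0$, and then Lemma~\ref{lem:tube} with $\mu=\omega$. This gives $K$ and $P=\zeta^\top S\zeta/r^2$ with $L_{X_K}P\le-\omega P$ on $\{P\le1\}$. Put $W=\int_0^P\chi(t)\,dt$. Then $L_{X_K}W=\chi(P)L_{X_K}P\le0$ everywhere, and $W=P$ on $\{P\le\frac12\}$. Moreover $W=\zeta^\top\tilde S\zeta$, where $\tilde S=(W/P)S/r^2$ is smooth and positive definite.

Take the metric of Lemma~\ref{lem:metric} for $(K,\tilde S)$, and the feedback \eqref{k} with $\lambda=0$ and $\alpha=1$. By \eqref{ident}, $\dot V\le\dot v^\top y$ everywhere. Where $P\le\frac12$ we have the stronger inequality $\dot V\le-\min\{\omega,2\}V+\dot v^\top y$.

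{\em Sufficiency in (b), (c) and (d).} Fix $\lambda\in(0,\lambda^\ast)$, and choose $\epsilon>0$ with $\mu=2\lambda+3\epsilon<2\lambda^\ast$. In case (b), take $K,S$ from Lemma~\ref{lem:upgrade} and set $c=0$. In case (c), take $K,S$ from Lemma~\ref{lem:gain}. Lemma~\ref{lem:tube} then provides a set $U$ as required in Lemma~\ref{lem:two}, and we take $c$ from that lemma.

In both cases let $K_\pm=K\pm c\,\zeta^\top/|\zeta|^2$, which is smooth because $c$ vanishes near $\E$. Then $X_\pm=X_K\pm gc$, and forward arcs of $X_\pm$ bring every state into any neighborhood of $\E$.

Write $W_0=\zeta^\top S\zeta$. Choose a continuous $\delta>0$ with $S\succeq\delta(|T_q|^2+8|T_+-T_-|^2)I$ for both $q$. Shrink the set $N$ of Lemma~\ref{lem:gain}(ii) so that $c=0$ on $N$, and apply Lemma~\ref{lem:tube} with $r^2\le\delta/2$. Off $\E$ define
\[
h=\chi(P)/P,\qquad P=W_0/r^2 .
\]
The function $t\mapsto\chi(t)/t$ has derivative at most $-\chi(t)/t^2$, and $X_\pm=X_K$ on $\{P\le1\}$. Therefore $L_{X_q}h\ge\mu h$ off $\E$.

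Let $\bar h=\min\{h,1\}$, extended by $1$ on $\E$. Lemma~\ref{lem:bump} gives smooth positive functions $b_\pm\le\delta/(2+2W_0)$ that satisfy \eqref{bineq}, with $b_+=b_-$ in case (b). Set
\[
a_q=r^2\chi(P)+b_qW_0,\qquad W_q=W_0/a_q.
\]
The functions $a_q$ are smooth and $0<a_q\le\delta$, so condition (i) of Lemma~\ref{lem:switch} holds. Off $\E$ we have $1/W_q=h+b_q=:h_q$, and
\[
L_{X_q}h_q\ge\mu h+\mu b_q-\epsilon(b_{-q}+h)=\mu h_q-\epsilon h_{-q}.
\]
Where $a_{-q}<3a_q$ we have $h_{-q}<3h_q$, so $L_{X_q}h_q\ge2\lambda h_q$. This is $L_{X_q}W_q\le-2\lambda W_q$, and on $\E$ both sides of that inequality vanish. Condition (ii) holds as well, and Lemma~\ref{lem:switch} gives a passivation with rate $\lambda$. In case (b) the two modes coincide and $D_\pm=\emptyset$.
\end{proof}

\begin{remark}\label{rem:main}
Three comments are in order.
\begin{itemize}
\item[(1)] In part (a), the function $W$ is constant away from $\E$ and the metric need not be uniformly positive. The dissipation inequality holds as long as solutions exist, but no global convergence is asserted. Parts (b) and (c) identify what such guarantees require.
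\item[(2)] If one metric achieves exponential passivation, \eqref{speed} shows that the flow of $X$ converges locally uniformly as $t\to\infty$. The limit is a continuous retraction of $\R^n$ onto $\E$. In particular, $\E$ must be connected.
\item[(3)] Assumption B3 and the number $\lambda^\ast$ are invariant under global changes of state coordinates and invertible affine feedback transformations. A controllable linear system has $\lambda^\ast=\infty$ and satisfies B3 with a constant $K$. Hence every system that is globally feedback equivalent to a controllable linear one admits a single metric for any prescribed rate.
\end{itemize}
\end{remark}

\subsection{Control}
In \cite{source} an operating point is selected by shaping the storage function, under the additional hypothesis that $g^\top M\,dx$ is exact. For local regulation the new port needs no such hypothesis. The following proposition applies to all passivations constructed in Theorem~\ref{thm:main}. In the two-metric case $a_+=a_-$ on $\E$, so no switching occurs near $\E$.

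\begin{proposition}\label{prop:pi}
Suppose \eqref{diss} holds with $\lambda>0$ near a regular equilibrium $(x^\ast,u^\ast)$, and let $\Gamma=g(x^\ast)^\top M(x^\ast)$. For all $k_d\ge0$ and $k_i>0$, the outer loop
\[
\dot v=-k_dy-k_i\Gamma(x-x^\ast)
\]
makes $(x^\ast,u^\ast)$ locally exponentially stable.
\end{proposition}
\begin{proof}
At each nearby equilibrium the function $V_xF+y^\top k+2\lambda V\le0$ attains its maximum $0$. Its derivative in $u$ there is $k^\top R$, so $k$ vanishes at these equilibria.

Linearize at $(x^\ast,u^\ast)$ with deviations $(\xi,\upsilon)$. Write $z=\dot\xi=F_x\xi+g\upsilon$, and let $k'$ be the linear part of $k$. By regularity, $\{z=0\}$ is the tangent space of the equilibrium manifold, so $k'=0$ when $z=0$. The quadratic part of \eqref{diss} is
\begin{equation}\label{lin}
z^\top MF_xz+(\Gamma z)^\top k'\le-\lambda z^\top Mz.
\end{equation}
Thus $V_d=\frac12z^\top Mz+\frac12k_i|\Gamma\xi|^2$ satisfies $\dot V_d\le-\lambda z^\top Mz$ along the linearized closed loop.

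By regularity $z$ takes all values in $\R^n$, so \eqref{lin} gives $\xi^\top MF_x\xi\le-\lambda\xi^\top M\xi$ for all $\xi\in\ker\Gamma$. If $V_d=0$, then $\Gamma\xi=0$ and $\xi^\top MF_x\xi=-(\Gamma\xi)^\top\upsilon=0$. Hence $\xi=0$ and $\upsilon=0$, so $V_d$ is positive definite. If $z\equiv0$, then $0=\dot z=-k_ig\Gamma\xi$, so $V_d=0$. By the invariance principle the linearization is asymptotically stable.
\end{proof}

\section{Illustrative example: Lateral motion of a vehicle}\label{sec:ex}
Consider
\begin{equation}\label{ex}
\dot x_1=\phi(x_2),\qquad\dot x_2=u,
\end{equation}
where $\phi$ is smooth, has at least one zero, and has only simple zeros. For $\phi=\sin$, this describes the lateral offset and the heading of a vehicle moving at unit speed. Here $\zeta=\phi(x_2)$, $A=0$ and $B=\phi'(x_2)$, so B1 holds and $\lambda^\ast=\infty$.

\begin{proposition}\label{prop:ex}
System \eqref{ex} admits a two-metric exponential passivation with any rate. It admits an exponential passivation with one metric if and only if $\phi$ has exactly one zero, and in that case any rate is achievable.
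\end{proposition}
\begin{proof}
Moving $x_2$ to a zero of $\phi$ and holding it there gives B2. If $x_2^\ast$ is the only zero, then $\kappa_0=x_2^\ast-x_2$ gives B3. Otherwise $\E$ is disconnected. The result follows from Theorem~\ref{thm:main} and Remark~\ref{rem:main}(2).
\end{proof}

In two cases the storage functions can be written down. For $\phi(s)=se^{-s^2/2}$, take
\[
V=(1+\lambda^2)e^{x_2^2}\,\dot x_1^2+\big(\dot x_2+\lambda e^{x_2^2/2}\dot x_1\big)^2.
\]
Then $\kappa=-\lambda x_2$ and $W=(1+\lambda^2)x_2^2$, so \eqref{crit} holds with equality. Lemma~\ref{lem:metric} gives $M\succeq I$.

For $\phi=\sin$, put $p_q=\sin^2x_2-q\cos x_2$ and
\[
K_q=4q\lambda p_q,\qquad a_q=e^{-2q\cos x_2},\qquad S=e^2(1+537\lambda^2).
\]
Since $|K_q|\le5\lambda$ and $|K_+-K_-|\le8\lambda$, condition (i) of Lemma~\ref{lem:switch} holds. Differentiation gives $L_{X_q}W_q=-8\lambda p_q^2W_q$. Where $a_{-q}<3a_q$ we have $q\cos x_2<\frac14\log3$, which implies $p_q>\frac12$. So condition (ii) holds too, and the storage functions
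\[
V_q=Se^{2q\cos x_2}\,\dot x_1^2+\big(\dot x_2-4q\lambda p_q\dot x_1\big)^2,\qquad q=\pm,
\]
achieve rate $\lambda$.

\section{Relations to differential passivity and contraction metrics}\label{sec:rel}
For a metric $M$, let $Q(x,u)=L_FM+\He(MF_x)$. This matrix governs the evolution of $\delta x^\top M\delta x$ along the variational system. Differential passivity with metric $M$ requires $Q\preceq0$ for all $(x,u)$ \cite[Prop.~2.7]{KKS21}. A control contraction metric with rate $\lambda$ satisfies \cite{MS}
\begin{equation}\label{ccm}
z^\top\big(Q(x,u)+2\lambda M\big)z\le0\quad\text{for all $(x,u)$ and all $z$ with }g^\top Mz=0.
\end{equation}

\begin{proposition}\label{prop:rel}
Criterion \eqref{crit} is the inequality in \eqref{ccm} at the single input $u=\kappa(x)$ and the single vector $z=X(x)$. It therefore holds for every control contraction metric. It holds with $\lambda=0$ under differential passivity, and under A1 and A2. Moreover, A1 and A2 imply that all linearizations at equilibria are stabilizable, and hence imply B1.
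\end{proposition}
\begin{proof}
We have $V_xF=\frac12F^\top QF$. At $u=\kappa(x)$ this reads $L_XW=\frac12X^\top QX$, and $g^\top MX=0$. This proves the statements on contraction metrics and differential passivity.

Under A1 and A2, let $z\neq0$ be a complex vector with $g^\top Mz=0$. The row vector $\bar z^\top M$ annihilates the Jacobians of the columns of $g$, so
\[
\bar z^\top Qz=\bar z^\top\He(Mf_x)z<0 .
\]
This gives \eqref{ccm} with $\lambda=0$. If $p=\bar z^\top M$ belongs to an uncontrollable mode $s$, the same inequality reads $2(\operatorname{Re}s)\,\bar z^\top Mz<0$.
\end{proof}

\begin{remark}
The plants covered by \cite{source} thus fall under Theorem~\ref{thm:main}(a), and Proposition~\ref{prop:fixed} recovers their passivity with the original constant metric. System \eqref{ex} shows that the new class is strictly larger.
\begin{itemize}
\item[(1)] At an equilibrium of \eqref{ex}, $F_x=f_x$ is nonzero and nilpotent, so $e^{tF_x}$ is unbounded. No positive definite metric can satisfy $Q\preceq0$ there. Hence A1 fails, and so does differential passivity with such a metric.
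\item[(2)] For $\phi(s)=se^{-s^2/2}$ there is also no control contraction metric with $M\succeq I$ and $\lambda>0$. Along the trajectory $x_2\equiv1$, $u\equiv0$ we have $F_x=0$. Taking $z=M^{-1}(1,0)^\top$ in \eqref{ccm} gives $\frac{d}{dt}(M^{-1})_{11}\ge2\lambda(M^{-1})_{11}$, which contradicts $M^{-1}\preceq I$. Nevertheless, one metric passivates this system at any prescribed rate.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}
For control-affine systems on $\R^n$ with an input matrix of full column rank and regular equilibria, we have characterized Krasovskii passivation by dynamic feedback in its locally strict, exponential and two-metric exponential forms. The uncontrollable modes at the equilibria determine the supremum of the achievable rates. The general constructions are existence proofs and give no bounds on gains or inputs, and the set-point result of Proposition~\ref{prop:pi} is local. Singular equilibria, input constraints and the attainment of the limiting rate $\lambda^\ast$ are left open.

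\end{document}
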